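# On Minimax Rates of One-Pass Gradient Approximation for Least Square Regression with $L_1$-regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online least square regression with an $L_1$ penalty of weight $\lambda$, for which Zhang and Sun gave the rate $O(\ln n/\sqrt n)$. We develop a one-pass algorithm that stores $O(\min\{d,\lceil s\rceil\})$ numbers. Here $d$ is the dimension, $s=R^2Y^2/\lambda^2$, and $R$ and $Y$ are the scales of the input and the output. Under the second-moment assumptions of Zhang and Sun, its expected objective gap is $O(1/n)$ for every fixed distribution. For bounded inputs and outputs with $p\ge2$ moments, we determine the minimax gap up to absolute constants, jointly in $n$, $d$, $\lambda$ and $p$, and show that the algorithm attains it. For bounded outputs this gap is of order $Y^2\min\{sd/n,\ s^2/n,\ (s/n)^{2/3}\}$. We also find the optimal dimension-free exponent of $n$ when the input has only $q\ge2$ moments. No lower bound on the eigenvalues of the covariance is assumed.**

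## I. Introduction

The $L_1$ penalty [2] is a standard way to obtain sparse linear predictors. When data arrive as a stream, one wants to minimize the penalized population loss in one pass and with little memory. Truncated gradient [3], regularized dual averaging [4] and accelerated stochastic approximation [5], [6] converge at the rate $O(1/\sqrt n)$ under conditions on the gradient noise. Zhang and Sun [1] assumed only second moments of the input and of the residual vector. They obtained the rate $O(\ln n/\sqrt n)$, with a constant that grows linearly in $d$.

Without a penalty, least squares admits the rate $O(d/n)$ [7]. There are two main extensions to penalized problems. Flammarion and Bach [8] obtain $O(d/n)$ in one pass under a kurtosis condition, for a Mahalanobis distance that is smaller than the objective gap. Yang, Li and Zhang [9] obtain $O(d\ln n/n)$ for the gap itself, using bounded data and batch minimization. Both bounds grow with the dimension.

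In this paper we show that the $L_1$ penalty allows rates that are both faster than $1/\sqrt n$ and independent of $d$, and we find the best such rates.

1. Under the assumptions of [1], the gap is $O(1/n)$ for every distribution (Theorem 2.6). The constant depends on the distribution, which is unavoidable for a method that sees only samples (Proposition 2.7).
2. For bounded inputs, we prove matching nonasymptotic upper and lower bounds with no logarithmic factors (Theorem 2.4). For fixed $s$ the rate is $n^{-p/(p+2)}$, uniformly in $d$.
3. We find the optimal exponent for every pair of moment conditions on the input and the output (Theorem 2.5).

All the upper bounds are achieved in one pass, with a number of stored values that is bounded independently of $n$ and $d$.

Section II presents the algorithm and its convergence rates. Section III compares them with earlier work. The proofs are in the Appendix.

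## II. The Algorithm

For $\lambda>0$, consider the objective
$$f(\theta)=g(\theta)+\lambda\|\theta\|_1,\qquad g(\theta)=\tfrac12\mathbb E(y-\langle\theta,x\rangle)^2. \tag{1}$$
The problem in [1] has $\lambda=1$. Let $\theta^*$ be a minimizer, which exists by coercivity. Write
$$\Delta(\theta)=f(\theta)-f(\theta^*),\quad H=\mathbb E\,xx^\top,\quad r=y-\langle\theta^*,x\rangle,\quad \xi=rx .$$
The norm $\|\cdot\|$ is Euclidean, and $\|\delta\|_H^2=\delta^\top H\delta$. We use the following assumptions.

(a) The samples are independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$.

(b) $\mathbb E\|x\|^2\le R^2$ and $\mathbb Ey^2\le Y^2$, for known $R,Y>0$.

(c) $\mathbb E\|\xi\|^2\le\sigma^2<\infty$.

(d) $\mathbb E[\|x\|^2xx^\top]\preceq\tau H$.

Assumptions (a) and (b) are always in force, while (c) and (d) are used only where stated. Assumptions (a)–(c) are those of [1], where $\mathbb Ey^2<\infty$ is implicit in the finiteness of $f$. Assumption (d) comes from [7] and holds with $\tau=R^2$ if $\|x\|\le R$ almost surely.

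### A. The screened gradient algorithm for regression learning

The optimality condition is $\mathbb E\xi\in\lambda\,\partial\|\theta^*\|_1$. Expanding $g$ at $\theta^*$ gives
$$\Delta(\theta)=\tfrac12\|\theta-\theta^*\|_H^2+\ell(\theta),\qquad \ell(\theta)=\sum_j\big(\lambda|\theta_j|-\theta_j\mathbb E\xi_j\big). \tag{2}$$
Each summand is nonnegative, and vanishes if $\theta_j\in\{0,\theta_j^*\}$. In particular,
$$\|\theta-\theta'\|_H^2\le4\big(\Delta(\theta)+\Delta(\theta')\big). \tag{3}$$
From $0\le f(\theta^*)\le f(0)\le Y^2/2$ and $\Delta(0)=\frac12\|\theta^*\|_H^2$ we get
$$\mathbb Er^2\le Y^2,\qquad\|\theta^*\|_H^2\le Y^2,\qquad\|\theta^*\|_1\le Y^2/\lambda. \tag{4}$$

Define
$$s=R^2Y^2/\lambda^2,\qquad m=\min\{d,\lceil2s\rceil\},\qquad B=Y^2/\lambda .$$
If $\theta_j^*\ne0$, then $\lambda^2=(\mathbb E\,rx_j)^2\le Y^2H_{jj}$. Therefore
$$\theta_j^*\ne0\ \Longrightarrow\ H_{jj}\ge R^2/s\ \text{ and }\ s\ge1. \tag{5}$$
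This is a population version of a safe screening rule [10]. Since $\operatorname{tr}H\le R^2$, the relevant coordinates are heavy hitters for the weights $x_j^2$. We look for them with Misra–Gries counters [11]. On the selected coordinates we then run a proximal form [13] of streaming variance reduction [12].

The algorithm has two versions. In the *plain* version, $\tilde x=\hat x=x$. In the *clipped* version, $\tilde x=x\mathbf 1\{\|x\|^2\le\tau\}$ and $\hat x=x\mathbf 1\{\|x\|^2\le N\}$, where $N$ is the current epoch length.

---

**Algorithm 1** The screened stochastic gradient algorithm.

**Input:** $n\ge5$ and $\tau>0$. Set $J=\lfloor\log_2(n/5)\rfloor$ and $\gamma=1/(128\tau)$.

1. Start with no counters. For each of the first $2^J$ samples and each $j$, add $\tilde x_j^2$ to counter $j$. Whenever $m+1$ counters are positive, subtract the smallest of their values from all of them. Store only positive counters, and let $T$ be their final index set.
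2. Set $K=\{\theta:\operatorname{supp}\theta\subseteq T,\ \|\theta\|_1\le B\}$ and $\bar\theta=0$. Perform steps 3–5 for $N=1,2,4,\dots,2^J$.
3. From $N$ new samples, compute the coordinates in $T$ of
$$\hat g=\frac1N\sum_i(\langle\bar\theta,x_i\rangle-y_i)\hat x_i .$$
4. Set $\theta_0=\bar\theta$. For $t=1,\dots,N$, take a new sample $x_t$ and set
$$v_t=\hat g+\langle\tilde x_t,\theta_{t-1}-\bar\theta\rangle\tilde x_t,$$
$$\theta_t=\arg\min_{\theta\in K}\Big\{\langle v_t,\theta\rangle+\lambda\|\theta\|_1+\frac{\|\theta-\theta_{t-1}\|^2}{2\gamma}\Big\}.$$
5. Replace $\bar\theta$ by $\bar\theta^+=\frac1N\sum_{t=1}^N\theta_t$.
6. After the last epoch, return $\hat\theta_n=\bar\theta$.

---

The algorithm uses at most $5\cdot2^J\le n$ samples, and $2^J>n/10$. Step 4 is a soft-thresholding on $T$, at the smallest level at least $\gamma\lambda$ that gives a feasible point. Apart from the sample being read, the algorithm stores $O(m)$ indices and real numbers. Every iterate, and the output, has at most $m$ nonzero entries.

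### B. The Convergence Rate

Fix $T$. We measure gradient errors through the function
$$W(v)=\max_{\delta\in2K}\big\{\langle v,\delta\rangle-\tfrac12\|\delta\|_H^2\big\}.$$
It is convex, nonnegative and $2B$-Lipschitz for $\|\cdot\|_\infty$, with $W(0)=0$. It depends only on the coordinates $v_T$. The first lemma describes one epoch (see Appendix A).

**Lemma 2.1:** Let $\tilde H=\mathbb E\tilde x\tilde x^\top$. Suppose that $\mathbb E[\|\tilde x\|^2\tilde x\tilde x^\top]\preceq\tau\tilde H$ and $0\preceq H-\tilde H\preceq H/64$. Condition on all samples preceding an epoch, and let $e=\nabla g(\bar\theta)-\hat g$. For every $\theta^\circ\in K$,
$$\mathbb E\Delta(\bar\theta^+)\le\frac{\Delta(\bar\theta)+\mathbb EW(16e)}{13}+2\Delta(\theta^\circ)+\frac{79\tau\|\bar\theta-\theta^\circ\|^2}N .$$

For a real function $z=z(x,y)$ and independent uniform signs $\epsilon_i$, define
$$V_N(z)=\mathbb EW\Big(\frac1N\sum_{i=1}^N\epsilon_iz_ix_i\Big),\qquad \mu(z)=\mathbb E\big[z^4\|x\|^2+B|z|^3\|x\|^3\big].$$
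The quantity $V_N$ is an offset Rademacher complexity in the spirit of [14]. Part (ii) of the next lemma is our main tool (see Appendix B).

**Lemma 2.2:**

(i) If $\mathbb E[z^2xx^\top]\preceq\kappa H$, then $V_N(z)\le\kappa m/(2N)$.

(ii) $V_N(z)\le9\,\big(B^2\mu(z)/N^2\big)^{1/3}$.

(iii) $V_N(z)\le2B\,\big(\mathbb E[z^2\|x\|^2]/N\big)^{1/2}$.

The two lemmas give a general bound, proved in Appendix C.

**Theorem 2.3:** Assume (d) and run the plain version. Let $r=r_1+r_2+r_3$ be any decomposition into functions of $(x,y)$ such that $\mathbb E[r_1^2xx^\top]\preceq\kappa H$. Then, for an absolute constant $C$,
$$\mathbb E\Delta(\hat\theta_n)\le C\left[\frac{\tau B^2+\kappa m}n+\Big(\frac{B^2\mu(r_2)}{n^2}\Big)^{1/3}+B\Big(\frac{\mathbb E[r_3^2\|x\|^2]}n\Big)^{1/2}\right]. \tag{6}$$
The same holds if $B$ is replaced throughout by any known positive bound on $\|\theta^*\|_1$.

The algorithm does not need to know the decomposition. Under (c), the choice $r_3=r$ gives $O(\tau B^2/n+\sigma B/\sqrt n)$. Under the noise condition $\mathbb E\xi\xi^\top\preceq\kappa H$ of [7], the choice $r_1=r$ gives $O((\tau B^2+\kappa m)/n)$.

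We now show that (6) yields optimal rates. For $p,q\in[2,\infty]$, let $\mathcal P(p,q)$ be the set of laws under which $y$ has $L^p$ norm at most $Y$ and $\|x\|$ has $L^q$ norm at most $R$. Let
$$\mathcal M_n(p,q)=\inf_{\hat\theta}\sup_{\mathcal P(p,q)}\mathbb E\Delta(\hat\theta).$$
The infimum is over all estimators based on $n$ samples, with no limit on time or memory. The next theorem is proved in Appendix D.

**Theorem 2.4:** Let $d\ge3$, $n\ge s\ge128$ and $p\in[2,\infty]$. Put
$$k=\min\{d,\ s,\ (n/s)^{1/3}\},\qquad \Psi=\frac{sk+(sn)^{\frac2{p+2}}\,k^{\frac{(p-4)_+}{p+2}}}n,$$
omitting the second summand if $p=\infty$. There are absolute constants $c,C>0$ such that
$$cY^2\Psi\le\mathcal M_n(p,\infty)\le CY^2\Psi .$$
The plain version with $\tau=R^2$ attains the upper bound, without knowledge of $p$.

The two endpoints are
$$\mathcal M_n(2,\infty)\asymp Y^2\sqrt{\frac sn},\qquad \mathcal M_n(\infty,\infty)\asymp Y^2\min\Big\{\frac{sd}n,\ \frac{s^2}n,\ \Big(\frac sn\Big)^{2/3}\Big\}.$$
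For $n<s$ the minimax gap is of order $Y^2$, because it is nonincreasing in $n$ and $\Delta(0)\le Y^2/2$. Some lower bound on $s$ is necessary, since $\theta=0$ is optimal when $s<1$.

The next theorem allows heavy-tailed inputs (see Appendix E).

**Theorem 2.5:** Let $d\ge2$, $s\ge128$, $n\ge5$ and $p,q\in[2,\infty]$. Put
$$u=\max\Big\{\frac1p,\frac1q\Big\},\qquad v=\frac1q,\qquad \alpha=\min\Big\{\frac{1-2v}{1+2u-2v},\ 1-u-v\Big\}.$$
Then
$$\frac{Y^2}{256}\,n^{-\alpha}\le\mathcal M_n(p,q)\le C_sY^2n^{-\alpha},$$
where $C_s$ depends only on $s$. The upper bound is attained by the plain version with $\tau=R^2n^{2v}$, after each sample with $\|x\|>Rn^v$ or $|y|>Yn^u$ is replaced by $(0,0)$.

Thus the rate $1/\sqrt n$ can be beaten uniformly over $\mathcal P(p,q)$ exactly when $u+v<1/2$.

We finally return to the assumptions of [1] (see Appendix F).

**Theorem 2.6:** Assume only (a)–(c), and run the clipped version with $\tau=n^{1/4}$. For every such distribution,
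$$\limsup_{n\to\infty}\ n\,\mathbb E\big[f(\hat\theta_n)-f(\theta^*)\big]<\infty .$$

The last result shows that Theorem 2.6 cannot be made uniform, and that the memory must grow linearly in $s$ (see Appendix G).

**Proposition 2.7:** Let $s\ge128$.

(i) Let $d\ge2$. For every $n$ and every estimator, there is a law satisfying (a)–(c), with $\sigma=RY$ and $|y|\le Y$, for which $\mathbb E\Delta(\hat\theta)\ge Y^2/256$.

(ii) Let $d\ge s$. There is $\varepsilon_0>0$, independent of $n$, with the following property. If a one-pass algorithm has expected gap at most $\varepsilon_0$ on all of $\mathcal P(\infty,\infty)$, then it uses at least $\log_2\binom d{\lfloor s/64\rfloor}-1$ bits of memory.

## III. Comparisons with related work

Corollary 2.4 of Zhang and Sun [1] gives a bound of order $(\|\theta_0-\theta^*\|^2+(\sigma^2+d)\ln n)/\sqrt n$. Their updates use the population gradient $\nabla g$ and residuals evaluated at $\theta^*$. Their analysis also takes $\mathbb E\xi=0$, which by the optimality condition forces $\theta^*=0$. Algorithm 1 uses only samples and allows $\mathbb E\xi\ne0$. Theorem 2.6 improves the order of convergence to $1/n$ under the same moment assumptions, and Theorems 2.4 and 2.5 identify the uniform rates that are possible.

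For general stochastic methods [4], [5], [6], the leading term is $\sigma D/\sqrt n$, where $D$ is the initial Euclidean distance to a solution. With the worst-case values $\sigma\asymp RY$ and $D\asymp Y^2/\lambda$, this is $Y^2\sqrt{s/n}$. Theorem 2.4 shows that this is optimal for $p=2$ and improves it for every $p>2$. On a particular instance with $D\ll B$, those bounds can still be smaller than ours for moderate $n$.

The closest algorithmic work is that of Flammarion and Bach [8], which covers arbitrary convex penalties. Their $O(d/n)$ bound controls the first term of (2), and they remark that it gains nothing from $L_1$ regularization. For this penalty, Theorem 2.3 controls the whole gap and replaces $d$ by $m$. On bounded data, Theorem 2.4 also improves the $O(d\ln n/n)$ bound of [9]: it has no logarithm, stays bounded as $d\to\infty$, and needs no stored samples. Our guarantees hold in expectation, whereas that of [9] holds with high probability. For unpenalized least squares there are accelerated and instance-optimal methods [17], [18]. We do not use momentum, since the term $\tau B^2/n=Y^2s/n$ is already dominated by the lower bound of Theorem 2.4.

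Some of our exponents are familiar from other problems. The exponent $p/(p+2)$ occurs in the aggregation of finitely many predictors with heavy-tailed outputs [19]. The exponent $2/3$ is suggested by the entropy bound for convex hulls of Ball and Pajor [20], combined with entropy-based rates such as those in [21]. To our knowledge, the joint rate of Theorem 2.4, the exponents of Theorem 2.5 for problem (1), and their attainment with dimension-free storage are new.

Our hard distributions mix frequent and rare inputs, as do those of Shamir [22] and of Vaškevičius and Zhivotovskiy [23] for Euclidean balls. The proof of Lemma 2.2(ii) smooths a potential by convolution, as in [15]. Its kernel is the cosine-squared density, which minimizes Fisher information on an interval [16]. Heavy-hitter data structures were used earlier for memory-limited linear learning in [24], [25]. Those methods sketch gradients or weights, whereas (5) lets us count nonnegative input energies.

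## Appendix

### A. Proof of Lemma 2.1

**Proof.** Condition also on $\hat g$, and define
$$Q(\theta)=\langle\hat g,\theta\rangle+\tfrac12\|\theta-\bar\theta\|_{\tilde H}^2,\qquad F=Q+\lambda\|\cdot\|_1,\qquad \nu_t=v_t-\nabla Q(\theta_{t-1}).$$
Since $\tilde H^2\preceq\mathbb E(\tilde x\tilde x^\top)^2\preceq\tau\tilde H$, we have $\tilde H\preceq\tau I$. Smoothness and convexity give
$$Q(\theta_t)-Q(\theta^\circ)\le\langle\nabla Q(\theta_{t-1}),\theta_t-\theta^\circ\rangle+\tfrac\tau2\|\theta_t-\theta_{t-1}\|^2 .$$
Optimality in step 4 gives
$$\langle v_t,\theta_t-\theta^\circ\rangle+\lambda\|\theta_t\|_1-\lambda\|\theta^\circ\|_1\le\frac{\|\theta_{t-1}-\theta^\circ\|^2-\|\theta_t-\theta^\circ\|^2-\|\theta_t-\theta_{t-1}\|^2}{2\gamma}.$$
Add the two inequalities. Use $\tau/2\le1/(4\gamma)$ and
$$\langle\nu_t,\theta_{t-1}-\theta_t\rangle\le\gamma\|\nu_t\|^2+\|\theta_t-\theta_{t-1}\|^2/(4\gamma)$$
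to obtain
$$F(\theta_t)-F(\theta^\circ)\le\frac{\|\theta_{t-1}-\theta^\circ\|^2-\|\theta_t-\theta^\circ\|^2}{2\gamma}+\langle\nu_t,\theta^\circ-\theta_{t-1}\rangle+\gamma\|\nu_t\|^2. \tag{7}$$
We have $\nu_1=0$. Given the past, $\nu_t$ has mean zero, and by (3) its second moment is at most
$$\tau\|\theta_{t-1}-\bar\theta\|_H^2\le4\tau\big(\Delta(\theta_{t-1})+\Delta(\bar\theta)\big).$$

Up to an additive constant, $f(\theta)=F(\theta)+\langle e,\theta\rangle+\frac12\|\theta-\bar\theta\|^2_{H-\tilde H}$. By (3) and the definition of $W$,
$$\tfrac12\|\theta_t-\bar\theta\|_{H-\tilde H}^2\le\frac{\Delta(\theta_t)+\Delta(\bar\theta)}{32},\qquad \langle e,\theta_t-\theta^\circ\rangle\le\frac{W(16e)}{16}+\frac{\Delta(\theta_t)+\Delta(\theta^\circ)}8 .$$
Average (7) over $t$ and take expectations over the whole epoch. With $A=\frac1N\sum_{t=1}^N\mathbb E\Delta(\theta_t)$ and $4\gamma\tau=1/32$, this yields
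$$A-\Delta(\theta^\circ)\le\frac{64\tau\|\bar\theta-\theta^\circ\|^2}N+\frac{A+\Delta(\bar\theta)+\mathbb EW(16e)}{16}+\frac{A+\Delta(\theta^\circ)}8 .$$
Solve for $A$, and note that $\mathbb E\Delta(\bar\theta^+)\le A$ by convexity. ∎

### B. Proof of Lemma 2.2

**Proof.** We may assume that $T\neq\emptyset$ and work in $\mathbb R^T$. Replacing $x$ by $x_T$ only decreases $\|x\|$, and we write $H$ for the corresponding submatrix.

For $v$ in the range of $H$ we have $W(v)\le\frac12v^\top H^+v$, where $H^+$ is the pseudoinverse. Since $x$ lies in this range almost surely,
$$V_N(z)\le\frac{\operatorname{tr}(H^+\mathbb E[z^2xx^\top])}{2N}\le\frac{\kappa m}{2N}.$$
This proves (i). Part (iii) follows from $W(v)\le2B\|v\|$ and the Cauchy–Schwarz inequality.

For (ii), assume $0<\mu(z)<\infty$, the other cases being trivial. The function $W$ is differentiable almost everywhere. At such a point $v$, the gradient $\delta=\nabla W(v)$ is the maximizer in its definition. Since $c\delta$ is feasible for $0\le c\le1$, we have $\langle v,\delta\rangle\ge\|\delta\|_H^2$. Hence
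$$\|\nabla W(v)\|_H^2\le2W(v),\qquad\|\nabla W(v)\|_1\le2B. \tag{8}$$

*Smoothing.* Fix $t>0$ and put $a=\pi/(2t)$. Let
$$\Phi(\zeta)=\prod_{j\in T}t^{-1/2}\cos(a\zeta_j)\ \text{ on }[-t,t]^T,\qquad\Phi=0\ \text{ elsewhere}.$$
Then $\Phi$ is Lipschitz, $\Phi^2$ is a centered probability density, and $\int\nabla\Phi\nabla\Phi^\top=a^2I$. Consequently,
$$\|\Phi(\cdot-h)-\Phi\|_{L^2}\le a\|h\|\quad\text{for all }h. \tag{9}$$
Define $G(v)=\int W(v+\zeta)\Phi(\zeta)^2d\zeta$. This function is convex and continuously differentiable. Jensen's inequality gives $G\ge W$, and the Lipschitz property gives $G(0)\le2Bt$.

Fix $v$ and $h$, and put
$$I(v,h)=\int\langle\nabla W(v+\zeta),h\rangle^2\Phi(\zeta)^2d\zeta .$$
For $c\in[0,1]$ let $D=\Phi(\cdot-ch)-\Phi$. A change of variables, followed by Cauchy–Schwarz, (8) and (9), gives
$$\begin{aligned}\langle\nabla G(v+ch)-\nabla G(v),h\rangle&=\int\langle\nabla W(v+\zeta),h\rangle\,(2\Phi D+D^2)(\zeta)\,d\zeta\\&\le2ca\|h\|\sqrt{I(v,h)}+2Bc^2a^2\|h\|^3 .\end{aligned}$$
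Integrating over $c$, we obtain
$$G(v+h)\le G(v)+\langle\nabla G(v),h\rangle+a\|h\|\sqrt{I(v,h)}+\tfrac23Ba^2\|h\|^3. \tag{10}$$

*Adding one sample.* Let $h=\epsilon zx/N$, which has mean zero. Write $\mu_4=\mathbb E[z^4\|x\|^2]$ and $\mu_3=\mathbb E[|z|^3\|x\|^3]$. By (8), $\mathbb EI(v,x)\le2G(v)$ for fixed $v$. Therefore
$$\mathbb E\big[\|h\|\sqrt{I(v,h)}\big]=\frac{\mathbb E\big[z^2\|x\|\sqrt{I(v,x)}\big]}{N^2}\le\frac{\sqrt{2\mu_4G(v)}}{N^2}.$$

Let $G_i=\mathbb EG\big(\frac1N\sum_{l\le i}\epsilon_lz_lx_l\big)$. These numbers are finite, and they are nondecreasing in $i$ by convexity. Summing (10) over the $N$ samples gives
$$G_N\le2Bt+\frac{a\sqrt{2\mu_4G_N}}N+\frac{2Ba^2\mu_3}{3N^2}\le2Bt+\frac{G_N}2+\frac{a^2\mu(z)}{N^2}.$$
Thus $V_N(z)\le G_N\le4Bt+\pi^2\mu(z)/(2t^2N^2)$. Choose $t=(\mu(z)/(BN^2))^{1/3}$ and use $4+\pi^2/2<9$. ∎

### C. Proof of Theorem 2.3

**Proof.** *Screening.* Each subtraction in step 1 removes equal amounts from $m+1$ counters. A single counter therefore loses at most a fraction $1/(m+1)$ of the total weight. If $m=d$, no subtraction occurs. In either case,
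$$\sum_{i\le2^J}Z_{ij}>0\ \Longrightarrow\ j\in T,\qquad\text{where }Z_{ij}=\tilde x_{ij}^2-\frac{\|\tilde x_i\|^2}{2s}. \tag{11}$$

Suppose $\theta_j^*\ne0$. By (5) and (d),
$$\mathbb EZ_{ij}\ge\frac{H_{jj}}2,\qquad\mathbb EZ_{ij}^2\le\mathbb Ex_j^4+\frac{\mathbb E\|x\|^4}{4s^2}\le\tau H_{jj}+\frac{\tau R^2}{4s^2}\le\frac54\tau H_{jj}.$$
Chebyshev's inequality gives $H_{jj}\,\mathbb P(j\notin T)\le5\tau/2^J\le50\tau/n$.

Let $\theta^\circ\in K$ agree with $\theta^*$ on $T$ and vanish elsewhere. Then $\ell(\theta^\circ)=0$, so (2) gives
$$\Delta(\theta^\circ)\le\frac12\Big(\sum_{j\notin T}|\theta_j^*|\sqrt{H_{jj}}\Big)^2\le\frac B2\sum_{j\notin T}|\theta_j^*|H_{jj}.$$
Hence $\mathbb E\Delta(\theta^\circ)\le25\tau B^2/n$.

*One epoch.* Lemma 2.1 applies with $\tilde H=H$. We have $e=e_0-e_1$, where
$$e_0=\frac1N\sum_i(\xi_i-\mathbb E\xi),\qquad e_1=\frac1N\sum_i(x_ix_i^\top-H)(\bar\theta-\theta^*).$$
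Given the past, (d) implies $\mathbb E\|e_1\|^2\le2\tau\Delta(\bar\theta)/N$. The Lipschitz property of $W$ then gives
$$\mathbb EW(16e)\le\mathbb EW(16e_0)+32B\sqrt{\frac{2\tau\Delta(\bar\theta)}N}\le\mathbb EW(16e_0)+\Delta(\bar\theta)+\frac{512\tau B^2}N .$$
By symmetrization and convexity,
$$\mathbb EW(16e_0)\le V_N(32r)\le\frac13\sum_{l=1}^3V_N(96r_l).$$
Bound these three terms by the three parts of Lemma 2.2. Let $U(N)$ be the bracket in (6) with $N$ in place of $n$. Since $\|\bar\theta-\theta^\circ\|\le2B$ and $2/13<1/4$, taking full expectations gives
$$\mathbb E\Delta(\bar\theta^+)\le\tfrac14\mathbb E\Delta(\bar\theta)+C\,U(N).$$

*Summing the epochs.* We have $U(2^j)\le10\cdot2^{J-j}U(n)$. Also $\Delta(0)\le\tau B^2/2$, because $H\preceq\tau I$. Therefore
$$\mathbb E\Delta(\hat\theta_n)\le4^{-J}\tau B^2+10C\,U(n)\sum_{j=0}^J2^{-(J-j)}\le C'U(n).$$
The argument used $B$ only through $\|\theta^*\|_1\le B$, which proves the last assertion. ∎

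### D. Proof of Theorem 2.4

Here and in Appendices E and G we replace $(x,y,\theta,\lambda)$ by $(x/R,\,y/Y,\,R\theta/Y,\,\lambda/(RY))$. This divides $f$ by $Y^2$ and commutes with the plain algorithm. We may therefore assume that $R=Y=1$, $\lambda=s^{-1/2}$ and $B=\sqrt s$.

**Proof of the upper bound.** The term $\tau B^2/n=s/n$ is at most $\Psi$. We split $r$ into at most three pieces and assign each piece to $r_1$, $r_2$ or $r_3$. Up to an absolute constant, the contributions of the pieces to (6) add. Write $r=w+y'$, where
$$w=y\mathbf 1\{|y|\le\sqrt s\}-\langle\theta^*,x\rangle,\qquad y'=y\mathbf 1\{|y|>\sqrt s\}.$$

By (4), $|w|\le2\sqrt s$ and $\mathbb Ew^2\le4$, so $\mu(w)\le24s$. If $k=\min\{d,s\}$, then $m\le3k$, and assigning $w$ to $r_1$ costs $O(sk/n)$. Otherwise, assigning it to $r_2$ costs $O((s/n)^{2/3})=O(sk/n)$.

If $p=\infty$, then $y'=0$ and we are done. Let $p<\infty$. Every restriction $z$ of $y'$ to an event satisfies $B|z|^3\le z^4$, so $\mu(z)\le2\mathbb Ez^4$. There are three cases.

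- Let $p\le4$, and put $\rho=(sn)^{1/(p+2)}$. Assign $y'\mathbf 1\{|y|\le\rho\}$ to $r_2$ and the rest to $r_3$. The cost is at most a constant times
$$(s\rho^{4-p}/n^2)^{1/3}+(s\rho^{2-p}/n)^{1/2}=2\rho^2/n .$$
- Let $p>4$ and $k=\min\{d,s\}$, and put $\rho=(sn/k^3)^{1/(p+2)}$. Assign $y'\mathbf 1\{|y|\le\rho\}$ to $r_1$ and the rest to $r_2$. The cost is at most a constant times
$$k\rho^2/n+(s\rho^{4-p}/n^2)^{1/3}=2k\rho^2/n .$$
- Let $p>4$ and $k=(n/s)^{1/3}$. Assign $y'$ to $r_2$. The cost is $O((s/n^2)^{1/3})=O(sk/n)$.

In each case the cost is $O(\Psi)$. ∎

**Proof of the lower bound.** Put $b=\sqrt s/16$ and
$$\psi(t)=\tfrac18(1-8\lambda t)^2+\lambda t=\psi(b)+8\lambda^2(t-b)^2. \tag{12}$$

*Construction.* Choose an integer $L\ge1$ with $L\le s/128$ and $2L+1\le d$. Choose also $a\in\{0,1\}$, $\rho\ge0$ and $\beta,\varepsilon\in(0,\frac12]$. Let $\mathbf e_0,\dots,\mathbf e_{2L}$ be distinct coordinate vectors. For $\omega\in\{\pm1\}^L$, define a law by
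$$(x,y)=\begin{cases}(8\lambda\mathbf e_0,\ 1)&\text{with probability }1/4,\\(8\lambda(\mathbf e_1+\dots+\mathbf e_{2L}),\ 1)&\text{with probability }1/4,\\\big(\tfrac12[\eta(\mathbf e_I-\mathbf e_{L+I})-a\mathbf e_0],\ \rho\big)&\text{with probability }\beta,\\(0,0)&\text{otherwise.}\end{cases}$$
Here $I$ is uniform on $\{1,\dots,L\}$, and $\eta\in\{\pm1\}$ satisfies $\mathbb E[\eta\mid I]=\varepsilon\omega_I$. In all cases $\|x\|\le1$.

Write $w_j=\theta_j-\theta_{L+j}$ and $z=2\rho+a\theta_0$, and let
$$\varphi(t)=\psi(t)+\tfrac\beta8(1-\varepsilon^2)(2\rho+at)^2 .$$
Expanding the loss gives
$$f(\theta)\ge\varphi(\theta_0)+\psi(b)+\frac\beta{8L}\sum_{j=1}^L(w_j-\varepsilon\omega_jz)^2. \tag{13}$$
Equality holds if $\theta\ge0$, $\sum_{j=1}^{2L}\theta_j=b$, and all unused coordinates vanish.

Let $t^*$ minimize $\varphi$, and put $z^*=2\rho+at^*$. We will choose the parameters so that
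$$t^*>0,\qquad L\varepsilon z^*\le b,\qquad a\beta\le\lambda^2,\qquad n\beta\varepsilon^2/L\le1/8. \tag{14}$$
The minimum of $f$ is then $\varphi(t^*)+\psi(b)$. It is attained at
$$\theta_0=t^*,\qquad\theta_j=\frac b{2L}+\frac{\varepsilon\omega_jz^*}2,\qquad\theta_{L+j}=\frac b{2L}-\frac{\varepsilon\omega_jz^*}2 .$$
Moreover, $\varphi(\theta_0)-\varphi(t^*)\ge8\lambda^2(\theta_0-t^*)^2$, and
$$(w_j-\varepsilon\omega_jz^*)^2\le2(w_j-\varepsilon\omega_jz)^2+2a\varepsilon^2(\theta_0-t^*)^2 .$$
Together with (13) and $a\beta\le\lambda^2$, these inequalities imply
$$\Delta(\theta)\ge\frac\beta{16L}\sum_j(w_j-\varepsilon\omega_jz^*)^2 .$$

We apply Assouad's argument. If $\omega$ and $\omega'$ differ in one sign, the Kullback–Leibler divergence between the laws of the $n$ samples is
$$\frac{n\beta}L\,\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac{4n\beta\varepsilon^2}L\le\frac12 .$$
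By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $\omega$, any estimator therefore has $\omega_jw_j\le0$ with probability at least $1/4$, for each $j$. Hence
$$\max_\omega\mathbb E\Delta(\hat\theta)\ge\beta\varepsilon^2(z^*)^2/64. \tag{15}$$

Put $L_0=\max\{1,\lfloor k/128\rfloor\}$. This is an admissible value of $L$, and $k/256\le L_0\le k$.

*First term of $\Psi$.* Take $L=L_0$, $a=1$, $\rho=0$, $\varepsilon=1/(2L)$ and $\beta=L^3/(2n)\le\lambda^2/2$. Then $|y|\le1$, and
$$z^*=t^*=\frac{8\lambda^2b}{8\lambda^2+\beta(1-\varepsilon^2)/8}\in[b/2,b].$$
Conditions (14) hold, and (15) is at least $2^{-19}sL_0/n$.

*Second term of $\Psi$.* Let $p<\infty$. Take $L=1$ if $p\le4$, and $L=L_0$ otherwise. Put $\rho=(sn/L^3)^{1/(p+2)}$. The second term of $\Psi$ is at most $256L\rho^2/n$. If $\rho^2\le s$, it is dominated by the first term.

If $\rho^2>s$, take $a=0$, $\beta=\rho^{-p}/2$ and $\varepsilon=b/(2L\rho)\le1/32$. Then $\mathbb E|y|^p=1$, $t^*=b$, $z^*=2\rho$ and $n\beta\varepsilon^2/L=2^{-11}$. Conditions (14) hold, and (15) equals $2^{-15}L\rho^2/n$. ∎

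### E. Proof of Theorem 2.5

**Proof of the upper bound.** Constants in this part may depend on $s$. Let $\Lambda=\max\{1,|y|^{1/u},\|x\|^{1/v}\}$, omitting any entry whose exponent is infinite. Then
$$\mathbb E\Lambda\le3,\qquad|y|\le\Lambda^u,\qquad\|x\|\le\Lambda^v\le\Lambda^u .$$
A sample is replaced exactly when $\Lambda>n$. Let $f'$ be the objective of the modified law. For $\|\theta\|_1\le B$,
$$|(f-f')(\theta)-(f-f')(0)|\le(B+B^2)\,\mathbb E[\Lambda^{u+v}\mathbf 1\{\Lambda>n\}]=O(n^{u+v-1}),$$
because $u+v\le1$. Hence
$$\Delta(\hat\theta_n)\le f'(\hat\theta_n)-\min f'+O(n^{u+v-1}).$$

Apply Theorem 2.3 to the modified law, which satisfies (b) and (d). We have $\tau B^2/n=O(n^{u+v-1})$. The residual $r'$ of this law satisfies $|r'|\le(1+B)\Lambda^u\mathbf 1\{\Lambda\le n\}$.

If $u+v>1/2$, take $r_3=r'$. Then $\mathbb E[r_3^2\|x\|^2]=O(n^{2u+2v-1})$, which contributes $O(n^{u+v-1})$.

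If $u+v\le1/2$, put $L=n^{1/(1+2u-2v)}$. Take $r_1=r'\mathbf 1\{\Lambda\le L\}$ and $r_3=r'-r_1$. Their contribution is at most a constant times
$$L^{2u}/n+(L^{2u+2v-1}/n)^{1/2}=2L^{2v-1}.$$
In both cases every term is $O(n^{-\alpha})$. ∎

**Proof of the lower bound.** We use Le Cam's two-point argument. Suppose that two laws have gaps satisfying $\Delta_++\Delta_-\ge\chi$ everywhere, and that their $n$-sample laws are within $1/2$ in total variation. Then every estimator has expected gap at least $\chi/4$ under one of them.

Each law below gives probability $1/4$ to $(8\lambda(\mathbf e_1+\mathbf e_2),1)$, probability $\beta$ to a rare sample, and the remaining probability to $(0,0)$.

*Case $u=v$.* Here $\alpha=1-2v$. Let $\beta=1/(2n)$. The rare sample is $(n^v\mathbf e_1,0)$ under one law and $(n^v\mathbf e_2,0)$ under the other. Both laws belong to $\mathcal P(p,q)$, and the total variation distance is at most $n\beta=1/2$.

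By (12), the minimizers are $b\mathbf e_2$ and $b\mathbf e_1$, both with value $\psi(b)$. With $t=\theta_1+\theta_2$,
$$\Delta_+(\theta)+\Delta_-(\theta)\ge16\lambda^2(t-b)^2+n^{2v-1}t^2/8\ge n^{2v-1}/64 .$$
For the last inequality, use the first summand if $t\le b/2$. Otherwise use the second summand and $b^2\ge1/2$.

*Case $u>v$.* Here $u=1/p$. Choose $L\ge1$ and $\varepsilon\in[L^{v-u}/4,\,1/4]$, and let $\beta=1/(2L)$. For $\omega=\pm1$, the rare sample is
$$\big(L^v(\mathbf e_1-\mathbf e_2)/2,\ \eta L^u\big),$$
where $\eta$ is a sign with mean $\varepsilon\omega$. Both laws belong to $\mathcal P(p,q)$.

With $w=(\theta_1-\theta_2)/2$ and $c_0=\psi(b)+\beta L^{2u}/2$,
$$f_\omega(\theta)\ge c_0+\beta\big(\tfrac12L^{2v}w^2-\varepsilon\omega L^{u+v}w\big).$$
Thus $f_++f_-\ge2c_0$. Equality holds in the display at the nonnegative point $\theta=(b/2+\omega/4)\mathbf e_1+(b/2-\omega/4)\mathbf e_2$. This gives $\min f_\omega\le c_0-\beta\varepsilon L^{u+v}/8$, so we may take $\chi=\varepsilon L^{u+v-1}/8$.

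The divergence between the $n$-sample laws is at most $2n\varepsilon^2/L$. This equals $1/8$ for each of the following choices.

- $L=n$ and $\varepsilon=1/4$ give $\chi=n^{u+v-1}/32$.
- $L=n^{1/(1+2u-2v)}$ and $\varepsilon=L^{v-u}/4$ give $\chi=L^{2v-1}/32$.

The larger of these two values is $n^{-\alpha}/32$. ∎

### F. Proof of Theorem 2.6

**Proof.** Constants may now depend on the distribution and on $R,Y,\lambda$, but not on $n$ or $N$. If $H=0$, then $\hat\theta_n=\theta^*=0$. Otherwise let $h_0$ be the smallest positive eigenvalue of $H$.

The matrix $H-\tilde H$ is positive semidefinite, vanishes on $\ker H$, and tends to zero as $\tau\to\infty$. So $H-\tilde H\preceq H/64$ for large $n$. Since $\|\tilde x\|^2\le\tau$, Lemma 2.1 then applies.

*Screening.* If $\theta_j^*\ne0$, the variables in (11) satisfy $|Z_{ij}|\le\tau$ and $\mathbb EZ_{ij}\ge H_{jj}/4$. Hoeffding's inequality gives
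$$\mathbb P(j\notin T)\le\exp\big(-2^JH_{jj}^2/(32\tau^2)\big)\le e^{-c\sqrt n}.$$
The gap is bounded on $\{\|\theta\|_1\le B\}$. It therefore suffices to prove the bound conditionally on a set $T\supseteq\operatorname{supp}\theta^*$.

*Quadratic growth.* We use Hoffman's theorem [26]: the distance to the nonempty solution set of a finite system of linear inequalities is at most a constant times the largest violation. Its application to the Lasso is standard [27]. By (2), the minimizers in $K$ form the nonempty polyhedron
$$\Theta_T=\{\theta\in K:H(\theta-\theta^*)=0,\ \ell(\theta)\le0\}.$$
The function $\ell$ is a maximum of finitely many linear functions. Hence
$$\operatorname{dist}(\theta,\Theta_T)\le C\big(\|H(\theta-\theta^*)\|+\ell(\theta)\big)\quad\text{for }\theta\in K.$$
Since $\ell$ is bounded on $K$, it follows that $\operatorname{dist}(\theta,\Theta_T)^2\le C\Delta(\theta)$. One constant serves all of the finitely many sets $T$.

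In each epoch, let $\theta^\circ$ be the projection of $\bar\theta$ onto $\Theta_T$. Then $\Delta(\theta^\circ)=0$ and $\|\bar\theta-\theta^\circ\|^2\le C\Delta(\bar\theta)$.

*Gradient error.* We have $e=e_0-E_N(\bar\theta-\theta^*)$, where
$$e_0=\frac1N\sum_ir_i\hat x_i-\mathbb E\xi,\qquad E_N=\frac1N\sum_i\hat x_i\hat x_i^\top-H .$$
Splitting each error into variance and squared bias gives
$$\mathbb E\|e_0\|^2\le\frac{\sigma^2}N+\sigma^2\,\mathbb P(\|x\|^2>N)\le\frac{\sigma^2(1+R^2)}N,$$
$$\mathbb E\|E_N\|_F^2\le\varepsilon_N:=\frac{\mathbb E[\|x\|^4\mathbf 1\{\|x\|^2\le N\}]}N+\big(\mathbb E[\|x\|^2\mathbf 1\{\|x\|^2>N\}]\big)^2 .$$
Dominated convergence, with dominating function $\|x\|^2$, shows that $\varepsilon_N\to0$.

Almost surely, $e$ lies in the range of $H$ and $E_N$ vanishes on $\ker H$. Thus $W(16e)\le128\|e\|^2/h_0$. Given the past, we also have $\mathbb E\|E_N(\bar\theta-\theta^*)\|^2\le2\varepsilon_N\Delta(\bar\theta)/h_0$. Lemma 2.1 now gives
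$$\mathbb E\Delta(\bar\theta^+)\le\Big(\frac1{13}+\frac{C\tau}N+C\varepsilon_N\Big)\mathbb E\Delta(\bar\theta)+\frac CN .$$

For large $n$, the factor in parentheses is at most $1/4$ whenever $N\ge\sqrt n$. Let $j_0$ be the least integer with $2^{j_0}\ge\sqrt n$. The gap at the start of that epoch is bounded by a constant, so
$$\mathbb E\Delta(\hat\theta_n)\le C4^{-(J-j_0)}+C\sum_{j=j_0}^J4^{-(J-j)}2^{-j}=O(1/n).$$
∎

### G. Proof of Proposition 2.7

**Proof.** (i) Use the two laws of the case $u=v=1/2$ in Appendix E. They satisfy $|y|\le1$ and $\mathbb E\|x\|^2\le1$. The residual is $1/2$ on the sample $(8\lambda(\mathbf e_1+\mathbf e_2),1)$ and zero on the others, so $\|\xi\|\le1$. The lower bound obtained there is $1/256$.

(ii) Let $L=\lfloor s/64\rfloor$. For each set $S$ of $L$ coordinates, consider the law that gives

- probability $1/4$ to $(8\lambda\mathbf 1_S,1)$,
- probability $1/(2L)$ to $(\mathbf e_j,b/L)$, for each $j\in S$,
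- probability $1/4$ to $(0,0)$.

This law belongs to $\mathcal P(\infty,\infty)$. By (12), its unique minimizer is $(b/L)\mathbf 1_S$.

The finitely many gaps $\Delta_S$ are continuous and coercive, with distinct unique zeros. So there is $\varepsilon_0>0$ for which the sets $A_S=\{\Delta_S\le2\varepsilon_0\}$ are pairwise disjoint. By Markov's inequality, the output lies in $A_S$ with probability at least $1/2$ under the law indexed by $S$.

The output is a possibly randomized function of the final memory state. If there are at most $2^M$ states, then
$$\frac12\binom dL\le\sum_S\mathbb P_S(\hat\theta\in A_S)\le\sum_{\text{states}}\ \sum_S\mathbb P(\hat\theta\in A_S\mid\text{state})\le2^M .$$
∎

## References

[1] Zhang, Y. and Sun, J. On accelerated gradient approximation for least square regression with $L_1$-regularization. IEEE Symposium Series on Computational Intelligence, 2015.

[2] Tibshirani, R. Regression shrinkage and selection via the Lasso. J. Royal Statist. Soc. B, 58: 267–288, 1996.

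[3] Langford, J., Li, L. and Zhang, T. Sparse online learning via truncated gradient. Journal of Machine Learning Research, 10: 777–801, 2009.

[4] Xiao, L. Dual averaging methods for regularized stochastic learning and online optimization. Journal of Machine Learning Research, 11: 2543–2596, 2010.

[5] Lan, G. An optimal method for stochastic composite optimization. Mathematical Programming, 133: 365–397, 2012.

[6] Ilandarideva, S., Juditsky, A., Lan, G. and Li, T. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497, 2023.

[7] Bach, F. and Moulines, E. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. NIPS, 2013.

[8] Flammarion, N. and Bach, F. Stochastic composite least-squares regression with convergence rate $O(1/n)$. COLT, 2017.

[9] Yang, T., Li, Z. and Zhang, L. A simple analysis for exp-concave empirical minimization with arbitrary convex regularizer. arXiv:1709.02909, 2017.

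[10] El Ghaoui, L., Viallon, V. and Rabbani, T. Safe feature elimination in sparse supervised learning. Pacific Journal of Optimization, 8, 2012.

[11] Misra, J. and Gries, D. Finding repeated elements. Science of Computer Programming, 2: 143–152, 1982.

[12] Frostig, R., Ge, R., Kakade, S. and Sidford, A. Competing with the empirical risk minimizer in a single pass. COLT, 2015.

[13] Xiao, L. and Zhang, T. A proximal stochastic gradient method with progressive variance reduction. SIAM Journal on Optimization, 24: 2057–2075, 2014.

[14] Liang, T., Rakhlin, A. and Sridharan, K. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.

[15] Abernethy, J., Lee, C., Sinha, A. and Tewari, A. Online linear optimization via smoothing. COLT, 2014.

[16] Bickel, P. J. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. Ann. Statist., 9: 1301–1309, 1981.

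[17] Varre, A. and Flammarion, N. Accelerated SGD for non-strongly-convex least squares. arXiv:2203.01744, 2022.

[18] Jiang, L. and Pananjady, A. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

[19] Audibert, J.-Y. Fast learning rates in statistical inference through aggregation. Ann. Statist., 37: 1591–1646, 2009.

[20] Ball, K. and Pajor, A. The entropy of convex bodies with "few" extreme points. In Geometry of Banach Spaces, Cambridge University Press, 1990.

[21] Rakhlin, A., Sridharan, K. and Tsybakov, A. B. Empirical entropy, minimax regret and minimax risk. Bernoulli, 23: 789–824, 2017.

[22] Shamir, O. The sample complexity of learning linear predictors with the squared loss. Journal of Machine Learning Research, 16: 3475–3486, 2015.

[23] Vaškevičius, T. and Zhivotovskiy, N. Suboptimality of constrained least squares and improvements via non-linear predictors. arXiv:2009.09304, 2020.

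[24] Steinhardt, J. and Duchi, J. Minimax rates for memory-bounded sparse linear regression. COLT, 2015.

[25] Tai, K. S., Sharan, V., Bailis, P. and Valiant, G. Sketching linear classifiers over data streams. arXiv:1711.02305, 2017.

[26] Hoffman, A. J. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards, 49: 263–265, 1952.

[27] Bolte, J., Nguyen, T. P., Peypouquet, J. and Suter, B. W. From error bounds to the complexity of first-order descent methods for convex functions. Mathematical Programming, 165: 471–507, 2017.
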